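# Two Choices Can Be Worse Than One in Hybrid Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid coordinate descent (hybridCD) splits the variables into $k$ blocks, draws one candidate from each block, and updates the candidate whose partial derivative is largest in magnitude. Its guaranteed progress in one step is never below that of randomized coordinate descent (RCD). We ask whether it also inherits the $O(1/\varepsilon)$ iteration complexity that RCD has in terms of the initial distance to a solution. The answer is no for every $k\ge2$. We construct least squares problems with unit-norm columns, of dimension polylogarithmic in the number of iterations, on which taking the better of two random coordinates is polynomially slower than taking one. We then study how the loss depends on $k$. For smooth convex objectives, the exponent $\beta_k$ of $1/\varepsilon$ in the complexity satisfies $1<\beta_2\le2\sqrt2-1$, $\beta_{12}>2$, and $5-O(\log k/k)\le\beta_k\le5-8/k$ for large $k$. Pulling the iterates slightly toward the starting point restores the $O(1/\varepsilon)$ complexity.

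## 1 INTRODUCTION

Coordinate descent is a standard tool for learning problems with many features, and its main design choice is the rule that selects the next coordinate. Randomized coordinate descent (RCD) picks one uniformly at random. Greedy coordinate descent (GCD) picks the largest partial derivative, which guarantees more progress but may require the whole gradient.

The hybridCD method of Fang et al. (2021) lies between the two. It samples one coordinate from each of $k$ blocks and applies the greedy rule to these candidates. A second candidate looks harmless: it costs one more partial derivative and can only increase the guaranteed decrease of the objective. Accordingly, the analyses of such rules ask how much is gained over RCD.

In this work we show that something is also lost. RCD has an $O(1/t)$ error bound that depends only on the initial distance and the initial error. For every $k\ge2$, hybridCD has no such bound, even for least squares with exact coordinate minimization. The same holds when the candidates are drawn independently, without a partition. The reason is that favoring large partial derivatives moves error from fast eigendirections into slow ones, and this transfer can amplify the error again and again. We also prove upper bounds for every $k$, and lower bounds for smooth convex objectives that match them up to $O(\log k/k)$ in the exponent. Finally, we note a simple modification that removes the loss. All of our results are worst-case statements.

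## 2 RELATED WORK

### 2.1 RANDOMIZED COORDINATE DESCENT

Nesterov (2012) proved global rates for RCD. We use the form in terms of the initial distance given by Lu and Xiao (2015). Sun and Ye (2021) showed that cyclic selection can be slower than RCD by a factor polynomial in the dimension. The slowdown studied here is polynomial in the accuracy, and on our examples it exceeds every power of the dimension.

### 2.2 GREEDY COORDINATE DESCENT

Nutini et al. (2015) showed that the linear rate guaranteed for GCD is at least as good as that for RCD. Stich et al. (2017) gave an example on which the two make comparable progress per step.

Rates in terms of the norm of a solution have been studied for matching pursuit and boosting. Matching pursuit has a suboptimal exponent (Livshitz and Temlyakov, 2003), which was determined by Klusowski and Siegel (2023). These are the closest lower bounds that we know. They use exact greedy selection from an infinite dictionary, so they give no comparison with RCD, whose guarantee grows with the dimension.

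Mukherjee et al. (2013) proved an $O(\varepsilon^{-5})$ bound for AdaBoost by weighing the growth of the iterates against the decrease of the loss, as DeVore and Temlyakov (1996) did for matching pursuit. Our upper bound follows this scheme, with a new potential that handles the sampling and captures the dependence on $k$. Mukherjee et al. also used triangular systems with geometrically growing solutions. In our examples the solution is small and only the iterates grow.

### 2.3 RANDOM-THEN-GREEDY SELECTION

Greedy selection from a random sample also appears in randomized gradient boosting (Lu and Mazumder, 2020) and in the sampling Kaczmarz–Motzkin method (De Loera et al., 2017; Haddock and Ma, 2021). These works and Fang et al. (2021) prove linear rates, or sublinear rates in terms of the radius of a sublevel set. We are not aware of an earlier example in which a fixed number of random candidates gives a worse exponent than one candidate.

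## 3 PRELIMINARIES

We consider the problem $\min_{x\in\mathbb R^d}f(x)$ under the following assumption.

**Assumption 3.1.** The function $f$ is convex and differentiable, has a minimizer $x^*$ with value $f^*$, and satisfies $|\nabla_if(x+se_i)-\nabla_if(x)|\le L|s|$ for all $x$, $i$ and $s$.

**Algorithm 1** (hybridCD of Fang et al., 2021, with step size $1/L$). Given $x^{(0)}$ and a partition $B=\{B_b\}_{b=1}^k$ of $[d]$, repeat for $t=0,1,\dots$:

1. Draw $i_b$ uniformly from $B_b$, independently for $b=1,\dots,k$.
2. Let $i$ be the candidate with the largest $|\nabla_if(x^{(t)})|$, with ties going to the lowest $b$.
3. Set $x^{(t+1)}=x^{(t)}-\frac1L\nabla_if(x^{(t)})e_i$.

The case $k=1$ is RCD. For $G\in\mathbb R^k$, let $\Pi G$ be the vector that keeps the first entry of largest magnitude, called the *winner*, and sets the others to zero.

Fang et al. use the dual pair of norms
$$\|g\|_{B,\infty}=\max_b\|g_{B_b}\|_2/\sqrt{|B_b|},\qquad \|x\|_{B,1}=\sum_b\sqrt{|B_b|}\,\|x_{B_b}\|_2 .$$
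Let $g=\nabla f(x^{(t)})$, and let $\mathbb E_t$ denote expectation given the past. Their descent lemma reads
$$f(x^{(t+1)})\le f(x^{(t)})-\frac1{2L}\max_bg_{i_b}^2,\qquad \mathbb E_t\max_bg_{i_b}^2\ge\|g\|_{B,\infty}^2\ge\frac{\|g\|_2^2}{d}.\tag{3.1}$$

## 4 MOTIVATION

Put $\Gamma:=L\|x^{(0)}-x^*\|_2^2+2(f(x^{(0)})-f^*)$. RCD satisfies (Lu and Xiao, 2015, Theorem 1)
$$\mathbb Ef(x^{(t)})-f^*\le\frac{d\,\Gamma}{2(d+t)}.\tag{4.1}$$
Fang et al. (2021, Theorem 6.6) prove a $1/t$ rate for hybridCD as well, but its constant contains the squared radius of the initial sublevel set. That radius can be arbitrarily larger than $\|x^{(0)}-x^*\|_2$, and it is infinite for underdetermined least squares. The following definition compares the methods on equal terms.

**Definition 4.1.** Let $\beta_k$ be the infimum of all $\beta\ge1$ for which there is a constant $C$ such that
$$\mathbb Ef(x^{(t)})-f^*\le C\,\Gamma\,(d/t)^{1/\beta}$$
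for all $d$, all partitions into $k$ blocks, all $f$ satisfying Assumption 3.1, all $x^{(0)}$ and all $t\ge1$. Define $\beta_k^{\rm LS}\le\beta_k$ in the same way for objectives $f(x)=\frac12\|Ax-b\|_2^2$.

Such a bound says that $O(d\varepsilon^{-\beta})$ iterations give error $\varepsilon\Gamma$. By (4.1), $\beta_1=1$. By (3.1), the guaranteed decrease in each step of hybridCD is at least that of RCD. This leads to our question: *is $\beta_k=1$ for $k\ge2$, and if not, what does each additional block cost?*

## 5 PROPOSED CONSTRUCTION

The expected step of RCD is a multiple of the gradient, so on a quadratic the eigendirections evolve independently in expectation. With several candidates, large entries of the gradient are overweighted. If an eigenvector has skewed entries, the expected step then has components along other eigenvectors. We design eigenvectors for which this leakage goes only into slower directions, and we route it so that it is amplified.

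Fix $k\ge2$ and an odd integer $m$ with $(2^{-k}/600)^2\sqrt{m/3}\ge4$. Let $Q\ge2$ be an integer to be chosen later, and let $n$ be a multiple of $m+1$. Call $j$ a *hub* if $m+1$ divides $j$. The *target set* $\mathcal T_j$ is $\{j+1,\dots,j+m\}$ if $j$ is a hub, and consists of the next hub otherwise.

Let $\Omega$ be a finite set with the uniform distribution, carrying the following variables:

- pairs $(s_j,c_j)$, $0\le j\le n+m$, each uniform on $\{\pm1\}\times\{1,2,3,4\}$, any $2m+2$ of which are independent;
- a variable $\theta$, independent of all the pairs and uniform on $\{1+i/(2Q):1\le i\le Q\}$.

Taking three bits from the values of a random polynomial of degree at most $2m+1$ over a binary field gives such a set with $N:=|\Omega|\le Q(8(n+m+1))^{2m+2}$.

For $0\le j\le n$, put $\sigma_j=\operatorname{sign}\sum_{i\in\mathcal T_j}s_i$ and define $g_j\in\mathbb R^\Omega$ by
$$g_j=\begin{cases}\theta s_j&\text{if }c_j=1,\\-2\theta\sigma_j&\text{if }c_j=2,\\ \theta\sigma_j&\text{if }c_j\in\{3,4\}.\end{cases}$$
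The factor $\theta$ serves only to make ties rare.

Let $\omega_1,\dots,\omega_k\in\Omega$ and $\delta_1,\dots,\delta_k\in\{0,1\}$ be independent and uniform. For $v\in\mathbb R^\Omega$, write
$$\check v=(v(\omega_b))_{b=1}^k,\qquad\hat v=(\delta_bv(\omega_b))_{b=1}^k,\qquad\|v\|_\Omega^2=\|v\|_2^2/N .$$

**Lemma 5.1.** The vectors $g_j$ are orthogonal, with $\|g_j\|_\infty\le3$ and $1\le\|g_j\|_\Omega\le2$. Let $K_{ij}=2\mathbb E\langle\check g_i,\Pi\hat g_j\rangle$. There are $\kappa\in[1,18]$ and $\alpha\in[2^{-k}/600,18]$ such that
$$K_{jj}=\kappa,\qquad K_{ij}=-\kappa\alpha\mu_j\ \text{ for } i\in\mathcal T_j,\qquad K_{ij}=0\ \text{ otherwise}.$$
Here $\mu_j=\mu:=\frac1m\mathbb E|s_1+\dots+s_m|\ge1/\sqrt{3m}$ if $j$ is a hub, and $\mu_j=1$ otherwise.

*Proof.* For $i<j$, averaging over $(s_i,c_i)$ shows that $g_i$ is orthogonal to every function of $g_j$. The norm bounds follow from $\|g_j\|_\Omega^2=\frac74\mathbb E\theta^2$ and $1\le\theta\le\frac32$.

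Let $\pi(y)=\sum_b\Pr(\delta_b=1\text{ and }b\text{ wins in }\hat g_j\mid|g_j(\omega_b)|=y)$, which does not depend on $j$. Then $K_{ij}=2\mathbb E[g_ig_j\pi(|g_j|)]$, and this vanishes for $i<j$. Also $\kappa=2\mathbb E\|\hat g_j\|_\infty^2\in[1,18]$. For $i>j$, averaging over $(s_j,c_j)$ and then over $c_i$ gives
$$K_{ij}=-\tfrac14\,\mathbb E\big[\theta^2(\pi(2\theta)-\pi(\theta))\big]\,\mathbb E[s_i\sigma_j].$$
The last factor is $\mu_j$ for $i\in\mathcal T_j$ and zero otherwise. The bound on $\mu$ follows from Hölder's inequality and $\mathbb E(s_1+\dots+s_m)^4\le3m^2$.

Each summand of $\pi$ is nondecreasing. For any fixed value of $\theta$, the magnitude $|g_j(\omega_2)|$ lies strictly between $\theta$ and $2\theta$ with probability at least $\frac14(1-1/Q)\ge\frac18$. Requiring also $\delta=(1,1,0,\dots,0)$ gives $\pi(2\theta)-\pi(\theta)\ge2^{-k}/8$. Together with $|K_{ij}|\le18$, this gives the bounds on $\alpha$. ∎

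We now define the objective. Put $q=Q^{-2}$ and $\lambda_j=q^{j+2}/N$. Each $\omega\in\Omega$ has two *twin* variables $x_{\omega,+}$ and $x_{\omega,-}$. Let
$$\ell_j(x)=\mathbf 1\{j=0\}-\sum_\omega g_j(\omega)(x_{\omega,+}+x_{\omega,-}),\qquad\nu(\omega)=1-\sum_{j=0}^n\lambda_jg_j(\omega)^2\ge\tfrac12,$$
$$f(x)=\frac12\sum_{j=0}^n\lambda_j\ell_j(x)^2+\frac12\sum_\omega\nu(\omega)(x_{\omega,+}-x_{\omega,-})^2.\tag{5.1}$$
This is a least squares objective with unit-norm columns. Hence $L=1$, and each step minimizes $f$ exactly along the chosen coordinate.

The point $x^*_{\omega,\pm}=g_0(\omega)/(2\|g_0\|_2^2)$ has value $f^*=0$. We start at $x^{(0)}_{\omega,\pm}=\pm\lambda_0g_0(\omega)/(2\nu(\omega))$. Both points have entries of size $O(1/N)$, and $\Gamma=O(1/N)$.

We analyze $k$ independent uniform candidates on (5.1). To obtain an instance of Algorithm 1, take $k$ copies of all the columns, make each copy a block, and pad $x^{(0)}$ and $x^*$ with zeros. The sum of the $k$ copies of the variables follows exactly the process we analyze, and $d=2kN$.

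## 6 ANALYSIS

We first treat least squares, then the dependence on $k$, and finally a remedy. Proofs not given here are in §8.

### 6.1 LEAST SQUARES

**Theorem 6.1** (Slowdown for every $k\ge2$). For every $k\ge2$ there are $\epsilon,c,C>0$ with the following property. For infinitely many $T$, there is a least squares problem with $d\le(\log T)^C$ unit-norm columns, a partition into $k$ equal blocks, and a starting point with $d\Gamma\le C$, such that
$$\text{RCD: }\ \mathbb Ef(x^{(T)})-f^*\le\frac CT,\qquad\text{hybridCD: }\ \mathbb Ef(x^{(T)})-f^*\ge\frac cT\Big(\frac Td\Big)^{\epsilon}.$$
In particular, $\beta_k^{\rm LS}>1$. The same lower bound holds for $k$ candidates drawn independently and uniformly from all coordinates.

Call $-\nabla_if$ the *force* on coordinate $i$. The forces on the twins at $\omega$ add up to $2S(\omega)$, where $S=\sum_j\lambda_j\ell_jg_j$. Call the twin that was updated last *idle*, and let $w(\omega)$ be its force. Initially we declare $(\omega,+)$ idle, so $w=0$ and $\ell=(1,0,\dots,0)$.

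Let phase $j$ consist of $T_j=\lceil\sqrt Q/\lambda_j\rceil$ iterations, starting at time $t_j=T_0+\dots+T_{j-1}$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|_2^2)^{1/2}$ and define
$$\Psi_j=\frac12\sum_{i<j}\lambda_i\ell_i^2+\frac{\|w\|_2^2}{q^2},\qquad\chi_j^2=\frac{Q^{7/4}}{\lambda_j}\,\mathbb E\Psi_j(t_j).$$
Let $U_j\ell=\ell-\ell_jK_{\cdot j}/\kappa$. This map sets $\ell_j$ to zero and adds $\alpha\mu_j\ell_j$ to each target of $j$. The next lemma says that phase $j$ approximately applies $U_j$.

**Lemma 6.2** (One phase). There is a constant $C$, depending only on $k$ and $m$, such that the following holds for $Q\ge C$ and $0\le j<n$. With $P_j=\|\ell(t_j)\|_{L^2}+\chi_j$,
$$\|\ell(t_{j+1})-U_j\ell(t_j)\|_{L^2}+\chi_{j+1}\le CQ^{-1/8}P_j .$$

*Proof of Theorem 6.1.* For a hub $j$, put
$$y_j=\|\ell_j(t_j)\|_{L^2},\qquad r_j=\|(\ell_i(t_j))_{i\ne j}\|_{L^2}+\chi_j .$$
Let $\epsilon_0=1/(1+18\sqrt m)$ and suppose that $r_j\le\epsilon_0y_j$. This holds for $j=0$, where $y_0=1$ and $r_0=0$.

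Let $j'=j+m+1$. The map $U_{j+m}\cdots U_j$ sets entries $j,\dots,j+m$ to zero and adds
$$\alpha^2m\mu\,\ell_j+\alpha(\ell_{j+1}+\dots+\ell_{j+m})$$
to entry $j'$. It leaves the other entries unchanged. Our choice of $m$ gives $\alpha^2m\mu\ge4$.

The maps $U_i$ have bounded norm. So by Lemma 6.2, the error accumulated over these $m+1$ phases, together with $\chi_{j'}$, is at most $C'Q^{-1/8}y_j$, where $C'$ depends only on $k$ and $m$. Fix $Q$ large enough that $C'Q^{-1/8}\le\epsilon_0$. Then
$$y_{j'}\ge\big(4-(1+\alpha\sqrt m)\epsilon_0-\epsilon_0\big)y_j\ge2y_j,\qquad r_{j'}\le2\epsilon_0y_j\le\epsilon_0y_{j'} .$$
By induction, $y_n\ge2^{n/(m+1)}$.

Take $T=t_n$. Since $Q$ is now fixed, $T=\Theta(1/\lambda_n)$ and $T/d=\Theta(q^{-n})$. Therefore
$$\mathbb Ef(x^{(T)})\ge\tfrac12\lambda_ny_n^2\ge\frac cT\Big(\frac Td\Big)^\epsilon,\qquad\epsilon=\frac{\log4}{(m+1)\log(1/q)}.$$
The dimension is polynomial in $n=O(\log T)$, and the bound for RCD is (4.1). ∎

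The proof gives an extremely small $\epsilon$ and a very large $C$. Much larger losses, in dimension $O(k\log T)$, appear in the next subsection.

### 6.2 NUMBER OF BLOCKS

**Theorem 6.3** (Upper bound). Let $c_k=\sqrt k-1$ for $2\le k\le4$ and $c_k=2-4/k$ for $k\ge4$. For every partition into $k$ blocks, Algorithm 1 satisfies
$$\mathbb Ef(x^{(t)})-f^*\le\Gamma\,(1000\,d/t)^{1/\beta}$$
with $\beta=1+2c_k$. For least squares, the same holds with $\beta=1+c_k$.

**Theorem 6.4** (Lower bound). Suppose that an integer $m\ge1$ and reals $0<q<1<r$ satisfy
$$(1+2q)(r-1)<2(1-q)(1-r^{-m}).\tag{6.1}$$
Then $qr<1$, and for every $k\ge4m+4$,
$$\beta_k\ge\frac{\log(1/q)+\log r}{\log(1/q)-\log r}.$$
The examples have equal blocks and dimension $O(k\log T)$, where $T$ is the number of iterations.

**Corollary 6.5.** We have $1<\beta_2^{\rm LS}\le\sqrt2$, $\ 1<\beta_2\le2\sqrt2-1$, $\ \beta_8>1.4$, $\ \beta_{12}>2$ and $\beta_{16}>2.4$. For $k\ge4$,
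$$5-O\Big(\frac{\log k}k\Big)\le\beta_k\le5-\frac8k .$$

*Proof.* The upper bounds and the case $k=2$ follow from Theorems 6.1 and 6.3. For $k=8,12,16$, apply Theorem 6.4 with $(m,q,r)=(1,\frac1{10},1.49)$, $(2,\frac14,1.6)$ and $(3,\frac13,1.6)$.

For large $k$, take $m=\lfloor k/4\rfloor-1$, $r=m^{1/m}$ and $q=1-\frac32(r-1)(1+\frac2m)$. Then (6.1) holds, because $(1+\frac2m)(1-\frac1m)\ge1$. Also $\log(1/q)/\log r=\frac32+O(\log m/m)$, which gives the claim. ∎

**Remark 6.6.** Fang et al. judge a partition by how close $\|\nabla f\|_{B,\infty}/\|\nabla f\|_\infty$ is to one along the iterates. On the slow runs in the proof of Theorem 6.4, this ratio equals one at every iteration. So a partition that is ideal in this sense does not prevent the slowdown.

### 6.3 ANCHORING

The loss comes from iterates that move far from the solution while the objective decreases. The standard remedy for greedy methods is to shrink the iterate, as in the relaxed greedy algorithm (Barron et al., 2008) and AdaBoost.S (Mukherjee et al., 2013). It carries over directly.

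**Proposition 6.7.** Obtain $x^{(t+1)}$ by one step of Algorithm 1 from $y^{(t)}=x^{(t)}+\frac2{t+2}(x^{(0)}-x^{(t)})$. Then for $t\ge1$,
$$\mathbb Ef(x^{(t)})-f^*\le\frac{2L\|x^{(0)}-x^*\|_{B,1}^2}{t+1}\le\frac{2dL\|x^{(0)}-x^*\|_2^2}{t+1}.$$

*Proof.* Put $\tau=2/(t+2)$, $g=\nabla f(y^{(t)})$, $R=\|x^{(0)}-x^*\|_{B,1}$ and $h_t=\mathbb Ef(x^{(t)})-f^*$. Convexity gives
$$f(y^{(t)})\le(1-\tau)f(x^{(t)})+\tau f^*+\tau R\|g\|_{B,\infty}.$$
With (3.1), this yields $h_{t+1}\le(1-\tau)h_t+\tau^2LR^2/2$. Hence $(t+1)(t+2)h_{t+1}\le t(t+1)h_t+2LR^2$, and summing proves the first inequality. The second is Cauchy–Schwarz. ∎

## 7 CONCLUSION

We showed that hybridCD keeps the $O(1/t)$ guarantee of RCD, in terms of the initial distance, only when $k=1$. Two candidates already lose it on least squares. For smooth convex objectives, the complexity exponent approaches 5 at rate $1/k$, up to a logarithmic factor. These results are consistent with the bounds of Fang et al., whose constants involve strong convexity or the size of a sublevel set.

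We have not determined $\beta_k$ or $\beta_k^{\rm LS}$ exactly for any $k\ge2$. It is also open whether the logarithm in Corollary 6.5 is needed, and whether the slowdown occurs on natural data.

## 8 PROOFS

Notation introduced within each proof is local to that proof.

### Proof of Lemma 6.2

The constants $c,C>0$ depend only on $k$ and $m$, and $Q$ is large in terms of them. A superscript $+$ denotes the value after one step.

Let candidate $b$ be a twin at $\omega_b$, with $\delta_b=0$ if it is idle and $\delta_b=1$ otherwise. Given the past, these variables are distributed as in §5. The forces on the candidates form the vector
$$G=2\hat S+\tilde w,\qquad\tilde w_b=(1-2\delta_b)w(\omega_b).$$
The step has length $\gamma=\|G\|_\infty$, and $\ell_i^+=\ell_i-\langle\check g_i,\Pi G\rangle$. Since the forces on two twins average to $S(\omega)$,
$$\|S\|_\Omega^2\le\mathbb E_t\gamma^2\le C(\|S\|_\Omega^2+\|w\|_\Omega^2).\tag{8.1}$$

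**Step 1: the idle forces.** Suppose the winner is at $\omega^*$. Exact minimization gives $w^+(\omega^*)=0$. Every other $w(\omega)$ changes by $S^+(\omega)-S(\omega)$, which has magnitude at most $9\gamma\sum_i\lambda_i\le18q^2\gamma/N$. Hence
$$\|w^+\|_2^2\le\|w\|_2^2-w(\omega^*)^2+36q^2\gamma\|w\|_\Omega+324q^4\gamma^2 .$$
All candidates are idle with probability $2^{-k}$, and then the largest $|w(\omega_b)|$ wins. So $\mathbb E_tw(\omega^*)^2\ge2^{-k}\|w\|_\Omega^2$. By (8.1) and Young's inequality,
$$\mathbb E_t\|w^+\|_2^2\le\|w\|_2^2-c\|w\|_\Omega^2+Cq^4\|S\|_\Omega^2 .$$

Let $F_l=\sum_{i<l}\lambda_i\ell_ig_i$, so that $\|F_l\|_\Omega\le\|S\|_\Omega$ by orthogonality. The sum $\frac12\sum_{i<l}\lambda_i\ell_i^2$ changes by at most $-\langle\check F_l,\Pi G\rangle+9q^2\gamma^2$. Replacing $\check F_l$ by $\hat F_l$ matters only when an idle twin wins, and it changes the expectation by at most $k\|S\|_\Omega\|w\|_\Omega$. Applying Young's inequality again gives, for every $l$,
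$$\mathbb E_t\Psi_l^+-\Psi_l\le-\mathbb E_t\langle\hat F_l,\Pi G\rangle-cq^{-2}\|w\|_\Omega^2+Cq^2\|S\|_\Omega^2.\tag{8.2}$$

**Step 2: directions $0,\dots,j$ decay.** Write
$$G=2\hat F_j+G^0+H,\qquad G^0=2\lambda_j\ell_j\hat g_j,\qquad H=\tilde w+2\sum_{i>j}\lambda_i\ell_i\hat g_i .$$
Orthogonality gives $\mathbb E_t\|H\|_2^2\le C(\|w\|_\Omega^2+q^2\lambda_j^2\|\ell\|_2^2)$. Since $2\hat F_{j+1}=G-H$, we have $2\langle\hat F_{j+1},\Pi G\rangle\ge\frac12(\gamma^2-\|H\|_2^2)$. By (8.1) and (8.2),
$$\mathbb E_t\Psi_{j+1}^+-\Psi_{j+1}\le-c(\|S\|_\Omega^2+\|w\|_\Omega^2)+Cq^2\lambda_j^2\|\ell\|_2^2.\tag{8.3}$$

Let $\bar P$ be the maximum of $P_j$ and the numbers $\|\ell(t)\|_{L^2}$, $t_j\le t\le t_{j+1}$. We have $\mathbb E\Psi_{j+1}(t_j)\le\lambda_jP_j^2$. Also $\lambda_j\Psi_{j+1}\le\|S\|_\Omega^2+\|w\|_\Omega^2$, because $N\lambda_j\le q^2$. So (8.3) implies
$$\mathbb E\Psi_{j+1}(t)\le e^{-c\lambda_j(t-t_j)}\lambda_jP_j^2+Cq^2\lambda_j\bar P^2,\tag{8.4}$$
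$$\sum_t\mathbb E(\|S\|_\Omega^2+\|w\|_\Omega^2)\le C\lambda_j\bar P^2,\tag{8.5}$$
where sums over $t$ run over phase $j$.

**Step 3: the step is close to $\Pi G^0$.** Put $v=\Pi G-\Pi G^0$, $D=\langle G-G^0,v\rangle$ and $\gamma_0=\|G^0\|_\infty\le6\|S\|_\Omega$. If $G^0=0$, or if $G$ and $G^0$ have the same winner, then $D=\|v\|_2^2$. Otherwise $\|v\|_2^2=\gamma^2+\gamma_0^2$ and
$$D\ge\gamma^2+\gamma_0^2-(1+\rho)\gamma\gamma_0\ge\max\Big\{(\gamma-\gamma_0)^2,\ \frac{1-\rho}2\|v\|_2^2\Big\},$$
where $\rho$ is the ratio of the second largest magnitude in $G^0$ to the largest.

If the values $\theta(\omega_b)$ are distinct, then $\rho\le1-1/(3Q)$. They fail to be distinct with probability at most $k^2/Q$, and in that case we use $\|v\|_2^2\le2D+3\gamma_0^2$. Therefore
$$\mathbb E_t\|v\|_2^2\le6Q\,\mathbb E_tD+C\|S\|_\Omega^2/Q .$$

Since $\Pi\hat g_j$ is supported where $\delta_b=1$ and $K_{ij}=0$ for $i<j$, we have $\mathbb E_t\langle\hat F_j,\Pi G^0\rangle=0$. Hence
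$$2\mathbb E_t\langle\hat F_j,\Pi G\rangle=\mathbb E_t[D-\langle H,v\rangle]\ge\frac{\mathbb E_t\|v\|_2^2}{12Q}-Cq\|S\|_\Omega^2-3Q\,\mathbb E_t\|H\|_2^2 .$$
Insert this into (8.2). The multiple of $Q\|w\|_\Omega^2$ is absorbed by $cq^{-2}\|w\|_\Omega^2$, so
$$\mathbb E_t\Psi_j^+-\Psi_j\le-\frac{\mathbb E_t\|v\|_2^2}{24Q}+Cq\|S\|_\Omega^2+CQq^2\lambda_j^2\|\ell\|_2^2 .$$
Sum over the phase, using (8.5) and $\mathbb E\Psi_j(t_j)\le Q^{-7/4}\lambda_j\bar P^2$. This gives $\sum_t\mathbb E\|v\|_2^2\le CQ^{-3/4}\lambda_j\bar P^2$. Since $T_j\le2\sqrt Q/\lambda_j$, Cauchy–Schwarz gives
$$\sum_t\|v\|_{L^2}\le CQ^{-1/8}\bar P.\tag{8.6}$$

**Step 4: the net change of $\ell$.** We have
$$\mathbb E_t\ell_i^+-\ell_i=-\lambda_j\ell_jK_{ij}-\mathbb E_t\langle\check g_i,v\rangle .$$
By Bessel's inequality, the vector of the last terms has norm at most $C(\mathbb E_t\|v\|_2^2)^{1/2}$.

The martingale part of $\ell$ over the phase has second moment at most $9(n+1)\sum_t\mathbb E\gamma^2\le Cq^2\bar P^2$. Here we used (8.1), (8.5) and $n+1\le N$, which follows from orthogonality. Together with (8.6), this shows that for $t_j\le t\le t_{j+1}$,
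$$\ell(t)=\ell(t_j)-K_{\cdot j}\,\lambda_j\sum_{s=t_j}^{t-1}\ell_j(s)+E(t),\qquad\|E(t)\|_{L^2}\le CQ^{-1/8}\bar P .$$
Use entry $j$ of this identity to eliminate the sum. Then apply (8.4) with $\ell_j^2\le2\Psi_{j+1}/\lambda_j$:
$$\|\ell(t)-U_j\ell(t_j)\|_{L^2}\le C\|\ell_j(t)\|_{L^2}+CQ^{-1/8}\bar P\le Ce^{-c\lambda_j(t-t_j)}P_j+CQ^{-1/8}\bar P .$$
For large $Q$, this implies $\bar P\le CP_j$.

At $t=t_{j+1}$, the exponential factors here and in (8.4) are at most $e^{-c\sqrt Q}\le q^2$. This proves the bound on $\ell(t_{j+1})$. It also gives $\chi_{j+1}^2\le CQ^{7/4}qP_j^2=CQ^{-1/4}P_j^2$. ∎

### Proof of Theorem 6.3

Rescale so that $L=1$. Put $g_t=\nabla f(x^{(t)})$, $h_t=\mathbb Ef(x^{(t)})-f^*$ and $R=\sqrt{d\Gamma}$. We may assume $h_t>0$.

**Step 1: reduction to $k$ dimensions.** Draw one extra set of candidates $I=(I_1,\dots,I_k)$, independent of the run, and use it for all $t$. Define
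$$G_t=((g_t)_{I_b})_{b=1}^k,\qquad X_t=-\sum_{s<t}\Pi G_s,\qquad n_t^2=\mathbb E\|G_t\|_\infty^2 .$$
By (3.1), $h_{t+1}\le h_t-n_t^2/2$ and $\mathbb E\|g_t\|_2^2\le dn_t^2$.

Write $x^{(t)}-x^*=Z_t+\sum_{s<t}\mathbb E_s[x^{(s+1)}-x^{(s)}]$. Then $Z_t$ is a martingale with
$$\mathbb E\|Z_t\|_2^2\le\|x^{(0)}-x^*\|_2^2+\sum_sn_s^2\le\Gamma .$$
Given the run, the inner product of $g_t$ with $\mathbb E_s[x^{(s+1)}-x^{(s)}]$ equals $-\mathbb E_I\langle G_t,\Pi G_s\rangle$. Let $p=1$ in general and $p=2$ for least squares. Then
$$ph_t\le\mathbb E\langle g_t,x^{(t)}-x^*\rangle\le Rn_t+\mathbb E\langle G_t,X_t\rangle.\tag{8.7}$$

**Step 2: a potential on $\mathbb R^k$.** Define
$$V(X)=\tfrac{\sqrt k}2\|X\|_2^2\quad(k\le4),\qquad V(X)=\|X\|_2^2+\big(\tfrac12-\tfrac2k\big)\|X\|_1^2\quad(k\ge4).$$
In both cases $\|X\|_1^2\le4V(X)$. We claim that for all $X$ and $G$, with $\gamma=\|G\|_\infty$,
$$V(X-\Pi G)-V(X)+\langle G,X\rangle\le2\gamma\sqrt{c_kV(X)}+\tfrac32\gamma^2.\tag{8.8}$$

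For $k\le4$, the left side equals $\langle G-\sqrt k\,\Pi G,X\rangle+\frac{\sqrt k}2\gamma^2$. The claim follows from $\|G-\sqrt k\,\Pi G\|_2^2\le2\sqrt k\,c_k\gamma^2$.

For $k\ge4$, the left side is at most
$$\langle G-2\Pi G,X\rangle+(1-\tfrac4k)\gamma\|X\|_1+\tfrac32\gamma^2\le c_k\gamma\|X\|_1+\tfrac32\gamma^2 .$$
The claim follows from $V(X)\ge\frac{c_k}4\|X\|_1^2$.

**Step 3: growth against decrease.** Put $v_t=\mathbb EV(X_t)$, $c=c_k/p\ge\frac15$ and $\delta_t=n_t^2/(2h_t)\le1$. By (8.7) and (8.8),
$$v_{t+1}-v_t\le-ph_t+n_t(R+2\sqrt{c_kv_t})+\tfrac32n_t^2\le2\delta_t\big(\tfrac R2+\sqrt{cv_t}\big)^2+3\delta_th_t\le2\delta_t(R+\sqrt{cv_t})^2,$$
where the last step uses $h_t\le R^2/2$.

Let $u_t=\sqrt{v_t+R^2}+10R$. Concavity of the square root and $1+2\sqrt c\le10c$ give
$$u_{t+1}-u_t\le\delta_t\Big(c\sqrt{v_t+R^2}+(1+2\sqrt c)R\Big)\le c\delta_tu_t .$$
Since $h_{t+1}\le(1-\delta_t)h_t$, the product $u_th_t^c$ is nonincreasing. Thus $u_th_t^c\le11Rh_0^c$.

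By (8.7), $h_t\le n_t(R+2\sqrt{v_t})\le2n_tu_t$. With $\beta=1+2c$, we conclude that
$$h_{t+1}\le h_t-\frac{h_t^{1+\beta}}{968R^2h_0^{\beta-1}} .$$
Hence $h_t^{-\beta}$ increases by at least $1/(968R^2h_0^{\beta-1})$ in each step. Since $h_0\le\Gamma$, this gives $h_t^\beta\le968\,d\,\Gamma^\beta/t$. ∎

### Proof of Theorem 6.4

The objective will be a smoothed maximum of convex pieces that the algorithm visits in order. On piece $j$, it travels a distance of at least order $r^j$ in steps proportional to $q^j$.

Fix $a\in(\max\{\frac32,2q\},2)$ so close to 2 that
$$(1+qa)(r-1)<a(1-q)(1-r^{-m}).\tag{8.9}$$
This gives $r<(1+a)/(1+qa)$, so $qr<1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $a,m,q,r$, and $\zeta>0$ is sufficiently small in terms of them. For a large integer $n$, put
$$C_1=5/\min\{qa,\,a-2q\},\qquad W=2C_1+7,\qquad\eta_j=\zeta^2q^j/n .$$

**Step 1: the objective.** Let the size of each block be the least power of two that is at least $n+2m$. Arrange $4m+4$ of the blocks in $2m+2$ pairs; the other blocks are unused. Assign distinct rows of a Hadamard matrix to the indices $l=1-m,\dots,n+m$. Let $h_l^+$ and $h_l^-$ be copies of row $l$ placed on the two blocks of pair $l\bmod(2m+2)$. Define
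$$y_l=\langle h_l^++h_l^-,x\rangle,\qquad z_l=\langle h_l^+-h_l^-,x\rangle .$$

Let $\psi(u)$ equal $0$ for $u\le-1$, $(u+1)^2/4$ for $|u|\le1$, and $u$ for $u\ge1$. Let $H_j$ be the Huber function with $H_j(0)=0$ whose derivative is $(1-\zeta)z/\eta_j$ clipped to $[-\frac52,\frac52]$. For $1\le j\le n$, set
$$\ell_j=a\sum_{v=1}^m(y_{j-v}-y_{j+v})-y_j-\zeta y_{j+1}+\psi(W-y_j)+H_j(z_j),$$
$$F_{n+1}=0,\qquad F_j=F_{j+1}+\eta_j\,\psi(\ell_j-F_{j+1}/\eta_j),\qquad f=F_1 .$$
Each $F_j$ is a convex nondecreasing function of the convex functions $\ell_j$ and $F_{j+1}$, so $f$ is convex. Moreover,
$$\max\{\eta_j\ell_j,F_{j+1}\}\le F_j\le\max\{\eta_j\ell_j,F_{j+1}+\eta_j\}.\tag{8.10}$$

We have $\|\nabla\ell_j\|_\infty\le5$ and $\|\nabla F_j\|_\infty\le5\eta_j$. Along a coordinate, the second derivative of $\eta_j\ell_j$ is almost everywhere at most $1-\zeta+\eta_j/2$. That of $F_j$ exceeds a convex combination of those of $\eta_j\ell_j$ and $F_{j+1}$ by at most $50\eta_j$. Thus Assumption 3.1 holds with $L=1$, and all steps have length at most 1.

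Work in the span of the $h_l^\pm$. Let $x^*$ have all $y_l=W+1$ and $z_l=0$. Then every $\ell_j(x^*)\le-1$, so $f(x^*)=0=f^*$.

Put $Y_l=r^l/\zeta$ for $l\le0$. Let $x^{(0)}$ have $y_l=Y_l$ for $l\le0$, with all other $y_l$ and all $z_l$ equal to zero. Then $\Gamma$ is bounded independently of $n$, and $f(x^{(0)})=O(\zeta/n)$.

By (3.1), the squared step lengths sum to at most $2f(x^{(0)})$. Doob's inequality and a union bound show that, with probability $1-O(\zeta)\ge\frac12$, the martingale parts of all $y_l$ and $z_l$ stay in $[-1,1]$ forever. We work on this event.

**Step 2: phases.** Put $u_j=\ell_j-q\ell_{j+1}$ and $\tau_0=0$. For $1\le j<n$, let $\tau_j$ be the first $t\ge\tau_{j-1}$ with $u_j(x^{(t)})\le1$. Phase $j$ consists of the iterations $\tau_{j-1}\le t<\tau_j$. Call such an iteration *regular* if
$$\nabla f=\lambda\eta_{j-1}\nabla\ell_{j-1}+(1-\lambda)\eta_j\nabla\ell_j,\qquad\lambda=\psi'(u_{j-1}),$$
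with $\lambda=0$ for $j=1$.

At a regular iteration, put $\bar\eta=\lambda\eta_{j-1}+(1-\lambda)\eta_j$ and $p=\lambda\eta_{j-1}/\bar\eta$, and write $-\nabla f=\bar\eta\sum_{l,\pm}\gamma_l^\pm h_l^\pm$. With $\chi_l=1+\psi'(W-y_l)\in[1,2]$ and $\sigma_l=H_l'(z_l)$,
$$\gamma_j^\pm=p(a+\zeta)+(1-p)(\chi_j\mp\sigma_j),\qquad\gamma_{j-1}^\pm=p(\chi_{j-1}\mp\sigma_{j-1})-(1-p)a .$$
These four coefficients are at least $-a$. All other coefficients have magnitude at most $a+(1-p)\zeta$.

Only the indices $j-1-m,\dots,j+m$ occur, and they lie on distinct pairs of blocks. So $|\nabla_if|$ is constant on each block. The winning block is therefore determined by $x^{(t)}$, and the updated coordinate is uniform in it.

If $\gamma_l^\pm$ wins, we say that the step has *index* $l$ and signed length $s=\bar\eta\gamma_l^\pm$. It adds $s$ to $y_l$ and $\pm s$ to $z_l$. It does not change the variables of the other indices in the above range, and it changes the remaining ones by increments of conditional mean zero.

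For $l\ge1$, let $Y_l(t)$ be the total length of the steps of index $l$ made in phase $l$ before time $t$, and let $Y_l$ be its final value. For $l\le0$, put $Y_l(t)=Y_l$.

**Step 3: within a phase.** We claim that, as long as all iterations are regular, every step in phase $j$ has positive length and index $j-1$ or $j$, and that for all $l$,
$$y_l=Y_l(t)+O(1),\qquad z_l=O(1).\tag{8.11}$$

We use induction on $j$. At the start of phase $j$, no step has had index $j$, so $|y_j|,|z_j|\le1$. While $y_j\le W-1$, we have $\chi_j=2$, and hence
$$\max_\pm\gamma_j^\pm\ge p(a+\zeta)+2(1-p)>a+(1-p)\zeta .$$
During this period, the steps are of the claimed kind.

Let $s'$ and $s''$ be the total lengths of the steps of index $j-1$ and $j$ since the phase began. A step of index $j-1$ is no longer than the corresponding descent slope of $\eta_{j-1}\ell_{j-1}$. That function is 1-smooth along coordinates, so the step does not increase $\ell_{j-1}$. Thus $\ell_{j-1}$ has fallen by at least $as''$, while $\ell_j$ has changed by at least $as'-2s''-\frac52$. For $j\ge2$, it follows that
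$$u_{j-1}\le\tfrac72-qas'-(a-2q)s''$$
for as long as the steps are of the claimed kind. Hence $p=0$ once $s'+s''\ge C_1$, and from then on index $j-1$ cannot win. When this length is first reached, $|y_j|,|z_j|\le C_1+2$.

Now let $p=0$ and put $\hat z=|z_j|/\eta_j$. A step of index $j$ has length $\eta_j(\chi_j+|\sigma_j|)$ and maps $\hat z$ to $\big|\hat z-\chi_j-|\sigma_j|\big|$. There are two cases.

- If $\sigma_j$ is not clipped, then $\hat z\le3$, and the new value is $\chi_j-\zeta\hat z\in[1-3\zeta,2]$.
- If $\sigma_j$ is clipped and $\chi_j=2$, then $\hat z$ either decreases by $\frac92$ or becomes at most 2.

So $\hat z$ enters $[1-3\zeta,2]$ within a further length of $C_1+4$. Up to that moment, $y_j\le2C_1+6=W-1$.

This interval is invariant. On it, $\max_\pm\gamma_j^\pm\ge2-4\zeta>a+\zeta$, whatever the value of $\chi_j$. All remaining steps of the phase therefore have index $j$ and positive length. Since $s'=O(1)$ and $z_j=O(1)$ throughout, (8.11) follows from the bound on the martingale parts.

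**Step 4: across phases.** Put $P_j=\sum_{v=1}^mY_{j-v}$. We prove by induction on $j=1,\dots,n-1$ that phase $j$ ends, that its iterations are regular, and that
$$Y_j=aP_j-qaP_{j+1}+O(\zeta P_j),\tag{8.12}$$
$$P_{j+1}\ge rP_j,\qquad Y_j\le a(1-q)P_j.\tag{8.13}$$
For $j\le0$, (8.13) follows from (8.9). Since $P_{j+1}-P_j=Y_j-Y_{j-m}$, (8.13) also gives $Y_j\ge(r-1)P_j$ and $P_{j+1}\le3P_j$. Note that $\zeta P_1\ge1$.

Consider a time $t\in[\tau_{j-1},\tau_j]$ such that all earlier iterations are regular and $Y:=Y_j(t)\le aP_j$. By (8.11) and the induction hypothesis, for every $i$,
$$\ell_i=a\sum_{v=1}^m\big(Y_{i-v}(t)-Y_{i+v}(t)\big)-Y_i(t)+O(\zeta P_{\min\{i,j\}}).\tag{8.14}$$
The constant here does not depend on the constant in (8.12). In particular,
$$u_j=a(1-q)P_j+qaY_{j-m}-(1+qa)Y+O(\zeta P_j).\tag{8.15}$$

Suppose that $t<\tau_j$, so $u_j>1$. Since $Y_{j-m}\le P_j$, (8.15) gives $Y\le aP_j/(1+qa)+O(\zeta P_j)$. So the bound $Y\le aP_j$ survives the next step, and $\ell_j=\Omega(P_j)$. We now check that iteration $t$ is regular.

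*Later pieces.* By (8.14), $\max\{0,\ell_i\}\le\ell_{j+1}+O(\zeta P_j)$ for $i\ge j+2$. Also $q\ell_{j+1}<\ell_j-1$. Using (8.10),
$$F_{j+2}+\eta_{j+1}\le\eta_j\big(q\ell_j+O(\zeta P_j)\big)<\eta_j(\ell_j-1),$$
and hence $F_{j+1}<\eta_j(\ell_j-1)$. Near $x^{(t)}$ we therefore have $F_j=\eta_j\ell_j$ and, for $j\ge2$, $F_{j-1}=\eta_j\ell_j+\eta_{j-1}\psi(u_{j-1})$.

*Earlier pieces.* Let $1\le i\le j-2$. Since $F_{i+1}\ge\eta_j\ell_j>0$, it suffices to show that $\ell_i-q^{j-i}\ell_j<-1$, for then $F_i=F_{i+1}$ near $x^{(t)}$.

If $i<j-m$, then (8.14) gives
$$\ell_i=aP_i-Y_i-aP_{i+m+1}+O(\zeta P_i)\le-Y_i+O(\zeta P_i)<-1 .$$
If $i\ge j-m$, iterating (8.12) gives $aP_i=\sum_{l=i}^{j-1}q^{l-i}Y_l+q^{j-i}aP_j+O(\zeta P_i)$. Therefore
$$\ell_i-q^{j-i}\ell_j=-\sum_{i<l<j}(a-q^{l-i})Y_l-(a-q^{j-i})Y+O(\zeta P_i)<-1,$$
because $Y_{i+1}\ge(r-1)P_i$. So iteration $t$ is regular.

By Step 3, every step of the phase has length at least $\eta_j$, and the total length is at most $aP_j+O(1)$. The phase therefore ends. It is nonempty by (8.15) with $Y=0$. Applying (8.15) at times $\tau_j-1$ and $\tau_j$ gives (8.12).

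Combining (8.12) with (8.13) for the earlier indices,
$$(1+qa)(P_{j+1}-P_j)=a(1-q)P_j-Y_{j-m}+O(\zeta P_j)\ge\big(a(1-q)(1-r^{-m})-O(\zeta)\big)P_j .$$
By (8.9), $P_{j+1}\ge rP_j$. Substituting this into (8.12) gives $Y_j\le a(1-q)P_j$, which completes the induction.

**Step 5: the rate.** Phase $n-1$ covers a length $Y_{n-1}=\Omega(r^n)$ in steps of length $O(q^n)$. So there is a deterministic $T=\Theta((r/q)^n)$ with $T<\tau_{n-1}$ on our event.

In phase $j$, we have $f\ge\eta_j\ell_j=\Omega(\eta_jP_j)=\Omega(\zeta(qr)^n/n)$. Hence
$$\mathbb Ef(x^{(T)})-f^*=\Omega\big(\zeta(qr)^n/n\big),$$
while $\Gamma$ is bounded and $d=O(kn)$. Letting $n\to\infty$ shows that every $\beta$ allowed in Definition 4.1 satisfies $\beta\log\frac1{qr}\ge\log\frac rq$. ∎
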